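# The Minimax Rate for Learning Reserve Prices from Generalized Second Price Bids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a seller loses by learning the reserve price of a generalized second price auction from equilibrium bids rather than from values. For $n$ observed auctions and position factors $c_s$, we show that the minimax regret is
$$\max_s\; c_s\min\{s\,n^{-1/2},\;s^{2/3}n^{-1/3}\},$$
up to a squared logarithm. The upper bound is attained by an efficient algorithm, for all position factors and without smoothness or regularity assumptions on the values. The lower bound holds for all convex position factors. The constants depend on a single shape parameter, which is bounded for linear, geometric and power-law factors whatever the size of the auction. The top $\sqrt n$ slots are thus learned at the square-root rate of a second-price auction, and the others at the cube-root rate of a first-price auction.

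## 1 INTRODUCTION

In a generalized second price (GSP) auction, advertisers are assigned to slots in the order of their bids, and each pays the next bid for every click (Edelman et al., 2007; Varian, 2007). Bidders shade their values, and they revise their bids when the reserve price changes. A seller who wants to choose a reserve from past bids must therefore undo the shading.

Mohri and Muñoz Medina (2015) proposed two algorithms for this task. One treats the GSP auction like a first-price auction and recovers values by density estimation, at a slow rate. The other treats it like a second-price auction and maximizes revenue on the recorded bids, with an error of order $n^{-1/2}$ up to a logarithm. This raises a question: which analogy describes the information that the bids contain?

We show that both do, in different parts of the ranking. Define
$$\psi(s)=\min\Big\{\frac{s}{\sqrt n},\;\frac{s^{2/3}}{n^{1/3}}\Big\},\qquad \Delta=\max_s c_s\psi(s).$$
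Theorems 1 and 2 identify $\Delta$ as the minimax regret. A seller who saw the values could replace $\psi(s)$ by $\sqrt{s/n}$.

Two consequences illustrate the result, with logarithms ignored.

- With $S$ linearly decreasing position factors and $n\ge S^2$, the regret per click is of order $n^{-1/2}$, against at most $(nS)^{-1/2}$ from values. In the worst case, a whole auction is then worth only a constant number of value samples, however many bids it contains.
- With $c_s=s^{-\nu}$, $2/3\le\nu\le1$, and at least $\sqrt n$ bidders who all receive slots, the regret is of order $n^{-\nu/2}$. Every exponent between $1/3$ and $1/2$ occurs.

The reason is that the payment rule smooths the bids. In a first-price auction, a value depends on the slope of the bid quantile function. In a GSP auction with $N$ bidders, it depends on an average of that slope over a window of width about $1/N$, which holds about $n$ recorded bids. For the top $\sqrt n$ slots this smoothing is enough. Further down, the seller has to add more.

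Section 2 sets up the problem and Section 3 reviews earlier results. Section 4 gives the algorithm and its guarantee, Section 5 the lower bound, and Section 6 the rates for standard position factors. Three technical proofs are in the appendices.

## 2 MODEL

We use the rank-by-bid model of Mohri and Muñoz Medina (2015). There are $N\ge2$ bidders and $S\le N$ slots, with position factors $c_1>\dots>c_S>0$. Set $c_s=0$ for $s>S$ and $d_s=c_s-c_{s+1}$. The factors are *convex* if $d_1\ge\dots\ge d_{N-1}$. Bidders who meet the reserve are ranked, and each pays per click the larger of the reserve and the next bid, if there is one.

Each bidder draws an independent uniform quantile $p$ and has value $v(p)$, where $v:(0,1]\to[0,1]$ is strictly decreasing and left-continuous. This covers every atomless distribution on $[0,1]$. An *instance* is a pair $(v,b)$ in which $p\mapsto b(p)$ is a strictly decreasing symmetric Bayes-Nash equilibrium of the auction without reserve. The seller knows $N$ and the factors, and observes the $M=nN$ bids of $n$ independent auctions. We write $m=N-2$ and $\ell=\log(2M)$.

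For a sequence $(a_j)$, let
$$\langle a_j\rangle_l(p,t)=\sum_{j=0}^l a_j\binom lj p^jt^{l-j}.$$
With all brackets evaluated at $(p,1-p)$, define
$$x(p)=\langle c_{j+1}\rangle_{N-1},\qquad C(p)=\langle c_{j+2}\rangle_m,\qquad D(p)=\langle d_{j+1}\rangle_m .$$
Here $x(p)$ is the expected number of clicks at quantile $p$. The functions $x$ and $C$ are nonincreasing, $D>0$ on $[0,1)$, and
$$-x'=(N-1)D,\qquad x=C+(1-p)D.\tag{1}$$

Suppose that a reserve $r$ is met by the quantiles up to $q_r$. By revenue equivalence (Myerson, 1981), any symmetric equilibrium that ranks these bidders by value earns
$$\mathrm{Rev}_v(r)=N\Big[r\,q_r\,x(q_r)+\int_0^{q_r}p\,v(p)\,|x'(p)|\,dp\Big].$$
This is our objective. It is defined for every $r$, and it is also the revenue of the VCG auction with that reserve. For any $y:(0,1]\to\mathbb R$, let
$$W_y(q)=N\Big[q\,y(q)\,x(q)+\int_0^q p\,y(p)\,|x'(p)|\,dp\Big].$$
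If $r\le v(q)$, then $q_r\ge q$ and $\int_q^{q_r}pv|x'|\ge rq\,(x(q)-x(q_r))$. Moreover, $\mathrm{Rev}_v(r)\le W_v(q_r)$. Hence
$$\mathrm{Rev}_v(y(q))\ge W_y(q)\ \text{ if } 0\le y\le v,\qquad \mathrm{OPT}_v:=\sup_r\mathrm{Rev}_v(r)=\sup_{q<1}W_v(q).\tag{2}$$
The *regret* of a learned reserve $\hat r$ is $\mathrm{OPT}_v-\mathbb E\,\mathrm{Rev}_v(\hat r)$.

**Definition 1.** Let $\rho=x/|x'|$. The *shape constant* is the least $K\ge1$ such that $\rho(0)\le K$, $|\rho'|\le K$, and $D(p')\le K D(p)$ whenever $p\le p'$.

The shape constant is always finite. This is clear if $D(1)>0$. Otherwise $x(1)=0$, so the rational function $\rho$ has no pole at $1$, and $D$ decreases near $1$.

Throughout, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $K$. From (1) and $D'/D=-(1+\rho')/\rho$ we get
$$\frac{1-p}{N-1}\le\rho\le2K,\qquad \frac{|D'|}{D}\le\frac{2K}{\rho},\qquad |C'|=|mD+(1-p)D'|\lesssim ND.\tag{3}$$

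## 3 PREVIOUS WORK

Gomes and Sweeney (2014) characterized efficient equilibria by a Volterra equation. Mohri and Muñoz Medina (2015) inverted that equation in the manner of Guerre et al. (2000) to obtain their density estimation algorithm.

The guarantee for their second algorithm concerns revenue with the bids held fixed, and it does not extend to $\mathrm{Rev}_v$. For example, take $N=S=2$, $c=(1,3/4)$ and uniform values. Lemma 1 below gives $b=v/4$. Maximizing revenue on these bids never returns a reserve above $1/4$, whereas the optimum is $1/2$.

Reading values from incremental costs per click goes back to Varian (2007) and Athey and Nekipelov (2010). Kim and Pal (2024) give an explicit formula for values, and nonparametric estimators, in the incomplete-information GSP model. Lemma 1 is a formula of this kind, and we do not claim it as new.

For first-price auctions, Luo and Wan (2018) and Pinkse and Schurter (2019) estimate values from slopes of convex curves at a cube-root rate. Chawla et al. (2017) estimate the revenue of first-price and all-pay position auctions at a square-root rate. They exclude reserve prices, and note that their method does not apply directly to GSP payments.

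When values are observed, reserve learning is well understood (Huang et al., 2018; Jin et al., 2019), and Marla et al. (2026) treat censored second-price data. We borrow two ideas from this literature. One is to optimize against a distribution dominated by the true one (Guo et al., 2019). The other is to derive lower bounds from two nearly indistinguishable distributions (Huang et al., 2018). We know of no earlier minimax rate for learning a reserve from GSP bids, and of no earlier account of the transition at rank $\sqrt n$.

## 4 LEARNING ALGORITHM

### 4.1 RECOVERING VALUES

Let $u(z)$ be the probability that a bid exceeds $z$. The price per click at quantile $p$ exceeds $z$ when some rival has a quantile in $(p,u(z))$. The expected payment is therefore
$$P(p)=\int_0^\infty \mathbf 1_{u(z)>p}\,\big[x(p)-\langle c_{j+1}\rangle_{N-1}(p,1-u(z))\big]\,dz.\tag{4}$$
For $p<1$ and $0\le h\le1-p$, define
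$$k(p,u)=\langle c_{j+2}\rangle_m(p,1-u),\qquad \kappa(p,h)=\frac{k(p,p+h)}{D(p)},\qquad\Psi=1+\kappa,$$
$$\xi(p)=\int_0^\infty\mathbf 1_{u(z)>p}\,\Psi(p,u(z)-p)\,dz.\tag{5}$$

**Lemma 1.** *In every instance, $v=\xi$ almost everywhere. Conversely, let $b$ be continuous and strictly decreasing on $[0,1]$, with $b(1)=0$. If the resulting $\xi$ is decreasing, then $b$ is an equilibrium for $v=\xi$.*

*Proof.* The integrand of (4) is continuous in $p$. For $p<u(z)$, its derivative is $-|x'(p)|\Psi(p,u(z)-p)$. Thus, for $p<p'$,
$$P(p)-P(p')=\int_p^{p'}\xi\,|x'|.\tag{6}$$
In equilibrium neither quantile wants to imitate the other, so $(P(p)-P(p'))/(x(p)-x(p'))$ lies in $[v(p'),v(p)]$. Lebesgue differentiation gives the first claim.

Conversely, (6) and the monotonicity of $\xi$ show that no imitation is profitable. Every bid is either some $b(p')$ or has the same effect as $b(0)$. ∎

The next lemma, proved in Appendix A, shows that $\Psi$ behaves like $1+N\rho e^{-Nh}$. Thus (5) is a smoothed form of the first-price formula $v=b+\rho|b'|$.

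**Lemma 2.** *With $\rho=\rho(p)$:*

*(a) $\kappa\lesssim N\rho\, e^{-Nh}$;*

*(b) $\Psi\gtrsim N\rho\,(1-h)^m$ if $h\le\rho/(4K)$;*

*(c) $|\partial_p\Psi|\lesssim\min\{Ne^{-Nh},\,\Psi/\rho\}$;*

*(d) $|\partial_h\Psi|\lesssim N\Psi$.*

Since $1/\rho=|(\log x)'|$, integrating (c) and (3) gives
$$\Big|\log\frac{\Psi(p,h)}{\Psi(p',h)}\Big|+\Big|\log\frac{D(p)}{D(p')}\Big|\lesssim\Big|\log\frac{x(p)}{x(p')}\Big|.\tag{7}$$

### 4.2 THE ALGORITHM

Let $\hat u(z)$ be the fraction of recorded bids above $z$. Substituting $\hat u$ for $u$ in (4) and (5) defines $\hat P$ and $\hat\xi$, which also satisfy (6). Set
$$w(p)=\frac{\ell\,\psi(Np+1)}{N},\qquad \varepsilon(p)=\frac{w(p)}{p+1/N},\qquad p^\pm=p\pm Bw(p),$$
where $B\ge1$ is a sufficiently large constant depending only on $K$. The function $w$ is increasing, concave and at least $\ell/M$. Call $p=i/M$ a *grid point* if $0<p^-<p^+<1$.

**Algorithm 1.**

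1. At each grid point, compute
$$\hat v(p)=\begin{cases}\hat\xi(p)&\text{if }Np+1\le\sqrt n,\\[4pt] \dfrac{\hat P(p)-\hat P(p+w(p))}{x(p)-x(p+w(p))}&\text{otherwise,}\end{cases}\qquad \theta(p)=\Big(e^{-\varepsilon(p)}\frac{x(p^+)}{x(p^-)}\Big)^{B}.$$
2. Form the step function $\underline v(q)=\max\{\theta(p)\hat v(p):p^-\ge q\}$, with $\max\emptyset=0$.
3. Find a maximizer $\hat q$ of $W_{\underline v}$ and return $\hat r=\underline v(\hat q)$.

The function $W_{\underline v}$ is nondecreasing on each step, so only right endpoints need to be compared. The integrands in (4) and (5) are sums of $O(S)$ products of a function of $p$ and a function of $u$. Sorting and cumulative sums therefore implement the algorithm in $O(M(S+\log M))$ arithmetic operations.

### 4.3 LEARNING GUARANTEES

The statistical content of the analysis is the following proposition, proved in Appendix B.

**Proposition 1.** *With probability at least $1-1/M$, every grid point satisfies*
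$$\theta(p)\,v(p^+)\le\hat v(p)\le v(p^-)/\theta(p).$$

**Theorem 1.** *For all $n$, $N$, $S$, all position factors and every instance, Algorithm 1 has regret $O(\Delta\log^2(2nN))$.*

*Proof.* Since $\Delta\ge c_1/\sqrt n$, the failure event of Proposition 1 contributes at most $Nc_1/M\le\Delta$. On its complement $\underline v\le v$. By (2), it suffices to bound $W_v(q^*)-\max W_{\underline v}$ for each $q^*<1$.

Let $T(q)=q-3Bw(q)$. This function is convex and $T(0)<0$. Hence it is positive exactly on an interval $(q_0,1]$, on which it increases. We take $q_0=1$ if the interval is empty. Put
$$\lambda(q)=\frac{w(q)}q+\Big(1-\frac{x(q)}{x(T(q))}\Big)\mathbf 1_{q>q_0},\qquad L(q)=q\min\{1,\lambda(q)\}.$$

For $q_0<q<1$, let $p$ be the largest multiple of $1/M$ not exceeding $q-Bw(q)$. Then $T(q)\le p^-$, $p^+\le q$ and $p\ge q/3$. So $p$ is a grid point, $\varepsilon(p)\le3w(q)/q$, and
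$$\underline v(T(q))\ge\theta(p)^2v(q)\ge(1-O(\lambda(q)))\,v(q).$$
By concavity of $w$ and (7), the positive quantities $T(q)/q$, $T'(q)$ and $D(T(q))/D(q)$ are also at least $1-O(\lambda(q))$. For $q\le q_0$ we have $L(q)\asymp q$.

If $q^*>q_0$, substitute $p=T(q)$ in the integral defining $W_{\underline v}(T(q^*))$, and use $x(T(q^*))\ge x(q^*)$. If $q^*\le q_0$, use $W_{\underline v}\ge0$. In both cases,
$$W_v(q^*)-\max W_{\underline v}\lesssim NL(q^*)x(q^*)+\int_0^1NL\,|x'|.\tag{8}$$

We claim that $NLx\lesssim\ell\Delta$. Let $J\sim\mathrm{Bin}(N-1,q)$. Since $\psi(s)/\psi(s')\le1+s/s'$ and $\mathbb E[1/(J+1)]\le\min\{1,1/(Nq)\}$,
$$Nw(q)x(q)=\ell\,\psi(Nq+1)\,\mathbb E\,c_{J+1}\le\ell\Delta\,\mathbb E\frac{\psi(Nq+1)}{\psi(J+1)}\le3\ell\Delta.\tag{9}$$
If $T(q)<q/2$, then $L(q)\le q\lesssim w(q)$, and the claim follows. Otherwise, Definition 1 gives $(q/4)|x'|\le K\int_{q/4}^{q/2}|x'|\le Kx(q/4)$ on $[q/2,q]$. Hence
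$$q\,\big(x(T(q))-x(q)\big)\lesssim w(q)\,x(q/4)\le 4\,w(q/4)\,x(q/4),$$
and the claim again follows from (9).

Finally $L\le1$, so the integral in (8) is at most a constant times
$$\int_0^{c_1}\min\{N,\ell\Delta/y\}\,dy\le \frac{Nc_1}{M}+\ell\Delta\log M\lesssim\ell^2\Delta.\qquad∎$$

The same proof gives a benchmark for a seller who observes values. Replace $\psi(s)$ by $\sqrt{s/n}$, and let $\hat v(i/M)$ be the $(i+1)$-th largest value. Proposition 1 then follows directly from (14) in Appendix B, and the regret is $O(\ell^2\max_s c_s\sqrt{s/n})$.

## 5 LOWER BOUND

In this section the position factors are convex. We construct two instances whose bids are hard to distinguish but whose good reserves differ. The main difficulty is that both bid functions must be exact equilibria.

If $b(p)=\int_p^1g$ with $g>0$, then (5) becomes $\xi=Vg$, where
$$Vg(p)=\int_p^1\Psi(p,u-p)\,g(u)\,du.$$
As in Gomes and Sweeney (2014), we study this operator through a Volterra equation of the second kind.

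**Lemma 3.** *For each $v\in C^1[0,1]$ with $v(1)=0$, there is a unique bounded continuous $g$ on $[0,1)$ with $Vg=v$. If $v'\le0$, then $g\ge -v'/\Psi(\cdot,0)\ge0$.*

*Proof.* The equation is equivalent to
$$\Psi(p,0)\,g(p)=-v'(p)+\int_p^1\partial_p\Big[\frac{k(p,u)}{D(p)}\Big]g(u)\,du.$$
The kernel is bounded by Lemma 2, and $\Psi\ge1$. The Neumann series therefore converges to the unique solution. The kernel is also nonnegative, because $k$ is nondecreasing in $p$ and convexity makes $D$ nonincreasing. When $v'\le 0$, every term of the series is thus nonnegative. ∎

Let $p_0$ maximize $\psi(Np)x(p)$ over $[0,1/2]$. At $p=s/(2N)$, Markov's inequality gives $x(p)\ge c_s/2$. Also, $\psi(s)/s$ is nonincreasing. Consequently,
$$\psi(Np_0)\,x(p_0)\ge\Delta/4,\qquad q\,x(q)\le p_0\,x(p_0)\ \text{ for } q\le p_0.\tag{10}$$

The one-sided logarithmic derivatives of $\psi(Np)$ lie between $2/(3p)$ and $1/p$. Optimality gives $\rho(p_0)\ge p_0$, and also $\rho(p_0)\le3p_0/2$ unless $p_0=1/2$. By (3), in either case $\rho(p_0)\asymp p_0$ and $Np_0\gtrsim1$.

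Let $\zeta=p_0/(8K)$ and $I_j=[p_0-j\zeta,p_0+j\zeta]$ for $j=1,2$. Since $|\rho'|\le K$, we have $\rho\lesssim p_0$ on $[0,3p_0/2]$. On $I_2$ we have $\rho\ge p_0/2$ and $x\asymp x(p_0)$. With $h_0=\min\{\zeta,1/N\}\asymp1/N$, Lemma 2(b) gives
$$\Psi(p,h)\gtrsim Np_0\qquad(p\in I_2,\ h\le h_0).\tag{11}$$

Let $f\in C^1$ be supported in $I_2$. Then $Vf$ vanishes to the right of that support. Differentiating $Vf(p)=\int_p^1f+\int\kappa(p,h)f(p+h)\,dh$ and using Lemma 2(a) and (c) gives
$$\|(Vf)'\|_\infty\lesssim\|f\|_\infty+p_0\|f'\|_\infty.\tag{12}$$

As a baseline, take $v_0\in C^1[0,1]$ with $v_0'<0$ and $v_0(1)=0$ such that
$$v_0(p)=1-\frac p{p_0}\ \text{ on }[0,p_0/2],\qquad v_0(p)=\frac{p_0}{4p}\ \text{ on }[p_0/2,3p_0/2],$$
and $pv_0$ is nonincreasing on $[3p_0/2,1]$. Since $W_y'=Nx\,(py)'$, the function $W_{v_0}$ attains its maximum $W^*$ throughout $[p_0/2,3p_0/2]$. Let $g_0>0$ solve $Vg_0=v_0$, and let $b_0(p)=\int_p^1g_0$. Appendix C proves the following estimate.

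**Lemma 4.** *On $I_1$, $g_0\asymp1/p_0$ and $|g_0'|\lesssim1/p_0^2$.*

**Theorem 2.** *For all $n$, $N$, $S$ and all convex position factors, every learning rule has regret $\gtrsim\Delta$ on some instance.*

*Proof.* Let $\alpha>0$ be a small constant. Implied constants do not depend on $\alpha$ until the last line of the proof. Set
$$w_0=\alpha p_0\max\Big\{\frac1{Np_0},\,(Mp_0)^{-1/3}\Big\},\qquad \varepsilon_0=\alpha^2\min\{n^{-1/2},\,(Mp_0)^{-1/3}\},$$
and $\varepsilon_1=\varepsilon_0\min\{1,Nw_0\}$. Then
$$w_0\lesssim\alpha p_0,\qquad \varepsilon_0p_0/w_0\le\alpha,\qquad Mw_0\varepsilon_0^2\le\alpha^5,\qquad\varepsilon_1\ge\alpha\varepsilon_0.\tag{13}$$

Fix $\varphi\in C^2(\mathbb R)$ supported in $[0,1]$, with $\varphi'\le0$ on $[3/5,1]$ and $\varphi'\le-1$ on $[3/5,4/5]$. Define
$$\tilde b(p)=\frac{\varepsilon_0w_0}{p_0}\,\varphi\Big(\frac{p-p_0}{w_0}\Big),\qquad f=-\tilde b',\qquad\tilde v=Vf,$$
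and let $b_\pm=b_0\pm\tilde b$ and $v_\pm=v_0\pm\tilde v$.

*Both pairs are equilibria.* The function $f$ is supported in $[p_0,p_0+w_0]\subset I_1$, and $\|f\|_\infty\lesssim\varepsilon_0/p_0$. By Lemma 4, $g_0\pm f>0$. Lemma 2(a) and (12) give
$$\|\tilde v\|_\infty\lesssim\varepsilon_1,\qquad\|\tilde v'\|_\infty\lesssim\varepsilon_0/w_0\le\alpha/p_0,\qquad\|(p\tilde v)'\|_\infty\lesssim\alpha.$$
On $[0,3p_0/2]$ we have $|v_0'|\gtrsim1/p_0$, and beyond it $\tilde v=0$. Thus $v_\pm$ are strictly decreasing, and Lemma 1 applies. Halving all values and bids puts them in $[0,1]$ and halves the regret, so we ignore this normalization.

*The samples are close.* The functions $b_\pm$ agree outside $[p_0,p_0+w_0]$ and map this interval onto the same interval of bids. For a bid $z$ in it, Lemma 4 shows that the two quantiles $u_\pm(z)$ differ by $O(p_0\|\tilde b\|_\infty)=O(\varepsilon_0w_0)$. The bid densities at $z$ are $1/(g_0\pm f)(u_\pm(z))$. By Lemma 4 again, their ratio is $1+O(\varepsilon_0)$.

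The $\chi^2$ divergence for one bid is therefore $O(w_0\varepsilon_0^2)$. By (13), the Kullback-Leibler divergence between the samples is $O(\alpha^5)$. For small $\alpha$, Pinsker's inequality bounds their total variation distance by $1/2$.

*No reserve suits both instances.* Put $\Lambda=Np_0x(p_0)\varepsilon_1$ and $p^*=p_0+3w_0/5$. We have $f\ge0$ on $[p^*,1]$ and $f\ge\varepsilon_0/p_0$ on $[p^*,p^*+w_0/5]$. So (11) gives $\tilde v(p^*)\gtrsim\varepsilon_1$, while $\tilde v(p_0+w_0)=0$. Therefore
$$\begin{aligned}\mathrm{OPT}_{v_+}+\mathrm{OPT}_{v_-}-2W^*&\ge W_{\tilde v}(p^*)-W_{\tilde v}(p_0+w_0)\\&=Np^*x(p^*)\tilde v(p^*)-N\int_{p^*}^{p_0+w_0}p\,\tilde v\,|x'|\;\gtrsim\;\Lambda,\end{aligned}$$
because the integral term is $O(\Lambda w_0/p_0)=O(\alpha\Lambda)$.

Now fix a reserve $r$, and let $q_\pm$ be its quantiles in the two instances. Then $\mathrm{Rev}_{v_\pm}(r)=W_{v_\pm}(q_\pm)$.

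If $r>3/4$, then $q_\pm\le p_0/3$. Since $(pv_\pm)'\ge1/10$ on $[0,2p_0/5]$, the regret in each instance is $\gtrsim Np_0x(p_0)\ge\Lambda$.

If $r\le3/4$, then $q_\pm\ge p_0/5$ and $|q_+-q_-|\lesssim p_0\varepsilon_1$. On $[p_0/5,1]$, (10) gives $|W_{\tilde v}'|\lesssim\alpha Nx(p_0)$. Hence
$$\mathrm{Rev}_{v_+}(r)+\mathrm{Rev}_{v_-}(r)\le2W^*+W_{\tilde v}(q_+)-W_{\tilde v}(q_-)\le2W^*+O(\alpha\Lambda).$$

For small $\alpha$, the two regrets of every reserve thus sum to $\gtrsim\Lambda$. We finish with Le Cam's argument (Tsybakov, 2009). The two sample laws have a common part of mass at least $1/2$, so the two expected regrets also sum to $\gtrsim\Lambda$. By (13) and (10), $\Lambda\ge\alpha^3\psi(Np_0)x(p_0)\ge\alpha^3\Delta/4$. ∎

## 6 EXAMPLES

**Corollary 1.** *For the following factors, the minimax regret from bids has the stated order, up to absolute constants and a factor $\log^2(2nN)$. The last column is attainable from values, up to the same factors.*

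| Position factors | From bids | From values |
|---|---|---|
| $c_s=1-(s-1)/S$, any $N\ge S$ | $\min\{Sn^{-1/2},\,S^{2/3}n^{-1/3}\}$ | $\sqrt{S/n}$ |
| $c_s=(1-1/S_0)^{s-1}$, $1<S_0\le S=N$ | $\min\{S_0n^{-1/2},\,S_0^{2/3}n^{-1/3}\}$ | $\sqrt{S_0/n}$ |
| $c_s=s^{-\nu}$, $\frac23\le\nu\le1$, $S=N\ge\sqrt n$ | $n^{-\nu/2}$ | $n^{-1/2}$ |

*Proof.* All three families are convex, so $D$ is nonincreasing. It remains to bound $\rho(0)$ and $\rho'=xx''/x'^2-1$ by absolute constants.

For linear factors, $\rho(0)=S/(N-1)\le2$. If $S\ge N-1$, then $x$ is affine. Otherwise $SD$ is the survival function of the $\mathrm{Beta}(S,N-S-1)$ law. It is log-concave, and so is $x=(N-1)\int_p^1D$. In both cases $|\rho'|\le1$.

For geometric factors, $x=(1-p/S_0)^{N-1}$ and $\rho=(S_0-p)/(N-1)$.

For power laws, the $i$-th differences of $c$ have order $s^{-\nu-i}$. For bounded $a>0$, Jensen's and Chernoff's inequalities give $\mathbb E(1+\mathrm{Bin}(l,p))^{-a}\asymp(1+lp)^{-a}$. Thus $|x^{(i)}|$ has order $N^i(1+Np)^{-\nu-i}$ for $i=0,1$, and at most that order for $i=2$.

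The entries of the table follow by maximizing $c_s\psi(s)$ and $c_s\sqrt{s/n}$. ∎

Theorem 1 is also uniform over a large class of factors that need not be convex. Suppose that $c_{s+1}\le\gamma c_s$ for some $\gamma<1$, and that $N\ge2S$. Then $C+D\le D/(1-\gamma)$, and $C+D$ is nonincreasing. Comparing binomial coefficients gives $pC\le(1-p)(C+D)$ and $(1-p)|D'|\le m(C+D)$. It follows that $K\le3/(1-\gamma)^2$. The regret is then $O_\gamma(c_1n^{-1/2}\log^2(2nN))$ for any number of slots.

## 7 CONCLUSION

We determined, up to logarithms, the regret of learning a GSP reserve price from equilibrium bids. For a fixed auction the square-root rate is attainable, with no density estimation. The cost of shading lies in the dependence on the number of slots, and slots below rank $\sqrt n$ are learned at a cube-root rate.

Our lower bound requires convex position factors, and we have not optimized the logarithms or the dependence on $K$. In particular, the bounds need not be sharp in $S$ when many slots of similar quality end in an abrupt cutoff. That case and the rank-by-revenue rule are natural next steps.

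## A PROOF OF LEMMA 2

Let $\bar p=p/(1-h)$, which lies in $[p,p+h]$. By homogeneity,
$$\kappa(p,h)=(1-h)^m\,\frac{C(\bar p)}{D(p)}.$$
Part (a) follows from $C(\bar p)\le x(p)=(N-1)\rho D(p)$.

If $h\le\rho(p)/(4K)$, then $\rho\ge3\rho(p)/4$ on $[p,\bar p]$, so $x(\bar p)\gtrsim x(p)$. Since $D(\bar p)\le KD(p)$,
$$K\Psi\ge(1-h)^m\,\frac{D(\bar p)+C(\bar p)}{D(p)}\ge(1-h)^m\,\frac{x(\bar p)}{D(p)},$$
which proves (b).

If $m=0$, then $\kappa$ is constant and (c) and (d) are trivial. Otherwise let $E=(1-h)^{m-1}C'(\bar p)/D(p)$. By (3) and Definition 1, $|E|\lesssim N(1-h)^{m-1}$. We have
$$\partial_p\Psi=E-\kappa\,\frac{D'}{D},\qquad\partial_h\Psi=\bar pE-\frac{m\kappa}{1-h}.$$

By (3) and (a), the term $\kappa D'/D$ satisfies both bounds in (c), and $|E|\lesssim Ne^{-Nh}$. If $h\le\rho/(4K)$, then $h\le1/2$ and (b) gives $|E|\lesssim\Psi/\rho$. For larger $h$, $Ne^{-Nh}\le1/h\lesssim1/\rho$. This proves (c).

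Finally, $m\kappa/(1-h)$ is at most $2N\Psi$ if $h\le1/2$, and is $O(N^22^{-N})$ otherwise. Since $|E|\lesssim N$, this proves (d). ∎

## B PROOF OF PROPOSITION 1

The quantiles of the $M$ bids are independent and uniform. Almost surely they are distinct, avoid the jumps of $b$, and are points where $\xi=v$.

Let $\omega(y)=\sqrt{\ell y/M}+\ell/M$. Apply Bernstein's inequality to all intervals with endpoints in $M^{-1}\mathbb Z$, and sandwich any other interval between two of these. With probability at least $1-1/M$, the length $y$ and empirical mass $\hat y$ of every interval satisfy
$$|y-\hat y|\lesssim\omega(\min\{y,\hat y\}).$$
We work on this event.

Fix a grid point $p=i/M$, and write $w=w(p)$ and $\varepsilon=\varepsilon(p)$. We have $\varepsilon\ge1/M$, and $\varepsilon<1/B$ because $p^->0$. Let $U$ be the $(i+1)$-th smallest sample quantile. The interval $[0,U)$ has empirical mass $p$, so
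$$|U-p|\lesssim\omega(p)\le2w.\tag{14}$$
For large $B$, it follows that $[U-w,U+2w]\subset[p^-,p^+]$.

Put $h(z)=u(z)-U$ and $\hat h(z)=\hat u(z)-p$. These are positive for the same $z$, and in that case they are the length and the empirical mass of $[U,u(z))$.

Write $A\approx A'$ if each is at most $e^{O(\Gamma)}$ times the other, where $\Gamma=\varepsilon+\log(x(p^-)/x(p^+))$. None of the implied constants below depends on $B$. Since $\theta=e^{-B\Gamma}$, it suffices to show that $\hat v(p)$ lies between $v(p^+)$ and $v(p^-)$ up to such factors. By Lemma 2(a),
$$\Psi(\cdot,h)=1+O(1/M)\qquad\text{for }h\ge2\ell/N.\tag{15}$$

*Case $Np+1\le\sqrt n$.* Here $\varepsilon=\ell/\sqrt n$. Consider $z$ with $h>0$. If $\min\{h,\hat h\}\ge2\ell/N$, then (15) gives $\Psi(p,\hat h)\approx\Psi(U,h)$. Otherwise,
$$N|h-\hat h|\lesssim N\omega(2\ell/N)\lesssim\varepsilon.$$
The same comparison then follows from Lemma 2(d) and (7), where we change the first argument while the second equals $\min\{h,\hat h\}$. Integrating over $z$ gives $\hat v(p)=\hat\xi(p)\approx\xi(U)=v(U)$.

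*Case $Np+1>\sqrt n$.* Here $w\ge\ell/N$ and $\sqrt{\ell/(Mw)}=\varepsilon/\ell$. Let $\Phi(y)=\Psi(p^-,y)$ for $y>0$, and $\Phi(y)=0$ otherwise. By (6) and (7), for every interval $I\subset[-w,2w]$,
$$w\,\hat v(p)\approx\int_0^\infty\!\!\int_0^w\Phi(\hat h(z)-s)\,ds\,dz,\qquad\int_Iv(U+s)\,ds\approx\int_0^\infty\!\!\int_I\Phi(h(z)-s)\,ds\,dz.\tag{16}$$

Let $\eta$ be a sufficiently large absolute multiple of $\omega(4w)$. Then $\eta\lesssim\varepsilon w$, so $\eta\le w/4$ for large $B$. If $0<\min\{h,\hat h\}\le4w$, then $|h-\hat h|\le\eta$. Since $\Phi\ge0$,
$$\int_\eta^{w-\eta}\Phi(h-s)\,ds\le\int_0^w\Phi(\hat h-s)\,ds\le\int_{-\eta}^{w+\eta}\Phi(h-s)\,ds.$$
These inequalities also hold if $h\le0$, because the first two integrals then vanish. If $\min\{h,\hat h\}>4w$, all three integrals equal $w(1+O(\varepsilon))$ by (15).

Now integrate over $z$ and apply (16). Up to factors $e^{O(\Gamma)}$, the estimate $\hat v(p)$ lies between two averages of $v$ over subintervals of $[p^-,p^+]$. Both averages lie in $[v(p^+),v(p^-)]$. ∎

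## C PROOF OF LEMMA 4

*Lower bound on $g_0$.* Let $f\in C^1$ be supported in $I_2$ and equal to $1$ on $I_1$, with $0\le f\le1$ and $|f'|\lesssim1/p_0$. By (12), $(Vf)'$ is $O(1)$, and it vanishes beyond $3p_0/2$. For a small constant $a>0$, the function $V(g_0-af/p_0)$ is therefore nonincreasing. Lemma 3 gives $g_0\ge a/p_0$ on $I_1$.

*Local mass of $g_0$.* Since $v_0\le1$, (11) gives $\int_p^{p+h_0}g_0\lesssim1/(Np_0)$ for $p\in I_2$. Also $\int_0^1g_0\le1$. For $p\in I_1$, summing over consecutive intervals of length $h_0$ yields
$$\int_p^1e^{-N(u-p)/2}g_0(u)\,du\lesssim\frac1{Np_0}+e^{-N\zeta/2}\lesssim\frac1{Np_0}.\tag{17}$$

*An identity for $g_0$.* Let $y=v_0-b_0\in[0,1]$. Then $yD=\int_p^1k\,g_0\,du$ and $y'=v_0'+g_0$. Put $\tilde k=\partial_pk-mk$. Differentiating gives
$$(C+D)\,g_0=-v_0'D-yD'+myD+\int_p^1\tilde k(p,u)\,g_0(u)\,du.\tag{18}$$

Write $h=u-p$ and $t=1-u$, and evaluate brackets at $(p,t)$. Pascal's rule gives
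$$\tilde k=m\big[h\langle c_{j+3}\rangle_{m-1}-t\langle d_{j+2}\rangle_{m-1}\big],$$
$$\partial_p\tilde k=-m\langle c_{j+3}\rangle_{m-1}+m(m-1)\big[h\langle c_{j+4}\rangle_{m-2}-t\langle d_{j+3}\rangle_{m-2}\big],$$
where terms with a zero coefficient are omitted.

The variable $i+\mathrm{Bin}(m-i,\bar p)$ stochastically dominates $\mathrm{Bin}(m,p)$, and both $c$ and $d$ are nonincreasing over the indices that occur. So the $c$-brackets are $O(e^{-Nh}C(p))$ and the $d$-brackets are $O(e^{-Nh}D(p))$. Since $C\le x\lesssim ND$,
$$|\tilde k|\lesssim NDe^{-Nh/2},\qquad|\partial_p\tilde k|\lesssim N^2De^{-Nh/2}.\tag{19}$$

On $I_1$ we have $|v_0'|\lesssim1/p_0\lesssim N$ and $|D'|\lesssim D/p_0$. By (17) and (19), the right side of (18) is $O(ND)$. Since $C+D\ge x\asymp Np_0D$, we obtain $g_0\lesssim1/p_0$, and hence $|y'|\lesssim1/p_0$.

*A bound on $D''$.* We show that $|D''|\lesssim ND/p_0$ on $I_1$. We may assume $m\ge2$, since otherwise $D''=0$. Let $e_j=d_j-d_{j+1}\in[0,d_j]$ for $j\le m$, let $J\sim\mathrm{Bin}(m-1,p)$, and let $\mu=\mathbb EJ$. Then
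$$D'=-m\,\mathbb E\,e_{J+1},\qquad D''=-\frac{m\,\mathbb E[e_{J+1}(J-\mu)]}{p(1-p)}.$$
The event $J\le2\mu$ contributes $O(N|D'|)$ to $D''$. For $j>2\mu$, Markov's inequality and the monotonicity of $d$ give
$$e_{j+1}\le d_{j+1}\le2\,\mathbb E\,d_{J+1}\le\frac{2D}{1-p}.$$
Also $\mathbb E[(J-\mu)\mathbf 1_{J>2\mu}]\le\mathrm{Var}(J)/\mu\le1$. So the event $J>2\mu$ contributes $O(ND/p_0)$, as required.

*The derivative of $g_0$.* The right side of (18) is continuously differentiable on $I_1$, and therefore so is $g_0$. Differentiating (18) gives
$$\begin{aligned}(C+D)g_0'={}&-(C'+D')g_0-v_0''D-v_0'D'-y'D'-yD''\\&+m(y'D+yD')-\tilde k(p,p)g_0+\int_p^1\partial_p\tilde k\;g_0\,du.\end{aligned}$$
On $I_1$, $|v_0''|\lesssim1/p_0^2$. By (3), (17), (19) and the bounds above, each term on the right is $O(ND/p_0)$. Dividing by $C+D\gtrsim Np_0D$ gives $|g_0'|\lesssim1/p_0^2$. ∎
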